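# Learning the Minimal Automata of k-Testable and k-Piecewise Testable Languages from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

García and Ruiz gave algorithms that identify the $k$-piecewise testable and the $k$-testable languages from positive data. Their automata need not be minimal, and they require an example for every order in which the subwords or segments of a word can first appear. We give algorithms that output the minimal deterministic automaton of the smallest $k$-piecewise testable, or $k$-testable, language containing the sample. For a sample of size $n$ and an output with $N$ states, they run in time $N\cdot n^{O(1)}$, with an exponent independent of $k$ and of the alphabet. In the piecewise case we also prove that $N\le((k+1)n)^m$ over $m$ letters. Hence, over a fixed alphabet, the minimal automaton is obtained in polynomial time even when $k$ is part of the input. Both algorithms converge with one example per congruence class, which is optimal and can be exponentially fewer than the earlier algorithms need.

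## 1 Introduction

Positive examples do not suffice to identify the regular languages in the limit [7], but they do suffice for many subfamilies [2]. Two of these are obtained by fixing an integer $k>0$. Membership in a *$k$-piecewise testable* language depends only on the subwords of length at most $k$ [17]. Membership in a *$k$-testable* language depends only on the segments of length $k$ and on the prefix and suffix of length $k-1$ [12]. In both cases the languages are the unions of classes of a congruence of finite index.

García and Ruiz [6] infer automata for these families with two algorithms, $k$-PWTI and $k$-TI. Both work with finer congruences, which also record the order of first appearance of the subwords or segments. An example therefore contributes only a part of its class (see [6, Theorem 15]). The algorithms are fast, but they may need exponentially many examples to learn a single class that has a small automaton.

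Later work avoids this loss by changing the representation. The string extension learners of Heinz [8] store the set of subwords or segments of each example, and so describe the smallest language of the family that contains the sample. For subwords, these sets can be replaced by the normal forms of Fleischer and Kufleitner [5], which are computable in linear time [3]. This gives a membership test, but no automaton. The automaton of all subword classes is too large to serve as an intermediate step, since it has $2^{\Theta(k^{m-1}\log k)}$ states over a fixed alphabet of $m\geq2$ letters [9]. The closest work on automata is that of Kim, Han, Ko and Salomaa [10], who give two constructions and lower bounds for the class of one word. Applying the product construction to such automata gives a bound exponential in the number of examples.

We present two algorithms, $k$-PWTM and $k$-TM, that output the *minimal* automaton of the *smallest* language of the family containing the sample. Their cost is $N\cdot n^{O(1)}$, where $n$ is the size of the sample, $N$ is the number of states of the output, and the exponent is an absolute constant (Theorems 15 and 19). They rest on deciding the Nerode equivalence of that language in polynomial time, directly from the sample.

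In the piecewise case we further show that $N\le((k+1)n)^m$. Over a fixed alphabet the problem is thus solved in polynomial time, uniformly in $k$. An exponent linear in $m$ is unavoidable.

The main tool is an explicit automaton for one subword class. It has at most $1+|x|(2^m-1)/m$ accessible states for the class of $x$, and this bound is attained. We have not been able to compare it with the exact bounds of [10], and claim no priority for the single-class bound. To our knowledge, the results on arbitrary samples are new.

## 2 Definitions and notation

### 2.1 General definitions

We write $\varepsilon$ for the empty word and $\alpha(x)$ for the set of letters of $x$. A *listing* of a set of letters is a word containing each of them exactly once and no other letter. Words are ordered by length and then lexicographically, and "least word" refers to this order.

The *residuals* of a language $L$ are the sets $u^{-1}L=\{z:uz\in L\}$. Deterministic automata (DFAs) may be partial. The states of the minimal DFA of $L$ are its nonempty residuals, and their number is denoted by $N(L)$.

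A *sample* is a finite nonempty set $S$ of words. Its *size* is $n=\sum_{x\in S}(|x|+1)$. The algorithms work over the alphabet $\Sigma$ of the letters occurring in $S$, and $m=|\Sigma|\le n$. We disregard the trivial case $m=0$. Running times refer to a random access machine.

A sample $C\subseteq L$ is *characteristic* for $L$ and a given learner if the learner outputs a description of $L$ on every sample $S$ with $C\subseteq S\subseteq L$ (compare [4]).

### 2.2 Definitions concerning subwords

We write $p\preceq x$ when $p$ is a *subword* of $x$, that is, when $p$ is obtained by deleting letters from $x$.

**Definition 1** We write $x\equiv y$ if $x$ and $y$ have the same subwords of length at most $k$. The class of $x$ is denoted by $[x]$, and $PWT_k(S)=\bigcup_{x\in S}[x]$.

Thus $PWT_k(S)$ is the smallest $k$-piecewise testable language containing $S$. Note that $x\preceq y\preceq z$ and $x\equiv z$ imply $x\equiv y$.

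**Definition 2** For words $u,v$ and a letter $a$, let
$$r_u(a)=\min\{|p|:p\preceq u,\ pa\not\preceq u\},\qquad \ell_v(a)=\min\{|q|:q\preceq v,\ aq\not\preceq v\},$$
and let $\theta_v(a)=k-\ell_v(a)$.

The functions $r$ and $\ell$ are due to Simon [16]. Parts 1 and 2 of the next lemma are known; see [15, Lemma 3.8] and [14, Lemma 6.2.13].

**Lemma 3**

1. *We have $r_\varepsilon=0$ and $\theta_\varepsilon=k$. For $a\ne b$,*
$$r_{ub}(b)=r_u(b)+1,\qquad r_{ub}(a)=\min(r_u(a),r_u(b)+1),$$
$$\theta_{bv}(b)=\theta_v(b)-1,\qquad \theta_{bv}(a)=\max(\theta_v(a),\theta_v(b)-1).$$
2. *We have $uav\equiv uv$ if and only if $r_u(a)\ge\theta_v(a)$.*
3. *Let $y=b_1\cdots b_j$ with $j\ge1$. Then $r_{ub_1\cdots b_{i-1}}(b_i)=h$ for all $i$ if and only if the $b_i$ are distinct and $r_u(b_i)=h$ for all $i$. In that case $r_{uy}(a)=h+1$ for $a\in\alpha(y)$, and $r_{uy}(a)=\min(r_u(a),h+1)$ otherwise.*
4. *For every $\mu:\Sigma\to\mathbb N$ there is a word $w$ of length $\sum_a\mu(a)$ with $r_w=\mu$.*

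*The mirror images of 3 and 4 hold for $\ell$.*

**Proof.** 1. Suppose $p\preceq ub$. If $p\preceq u$, then $pa\not\preceq ub$ means that $a\ne b$ and $pa\not\preceq u$. Otherwise $p=p'b$ with $p'\preceq u$ and $p'b\not\preceq u$, and then $pa\not\preceq ub$ for every letter $a$. Taking minima gives the formulas for $r$. Those for $\theta$ follow by symmetry.

2\. The subwords of $uav$ that are not subwords of $uv$ are exactly the words $paq$ with $p\preceq u$, $pa\not\preceq u$, $q\preceq v$ and $aq\not\preceq v$. The shortest has length $r_u(a)+1+\ell_v(a)$.

3\. This follows from 1 by induction on $j$.

4\. Let $w_j$ list $\{a:\mu(a)\ge j\}$. By 3 and induction, $r_{w_1\cdots w_j}=\min(\mu,j)$. Take $w=w_1w_2\cdots$. ∎

A nonempty word $aq$, with first letter $a$, is called *$u$-visible* if $r_u(a)+|aq|\le k$.

**Lemma 4** *We have $uz\equiv uz'$ if and only if $z$ and $z'$ have the same $u$-visible subwords. Symmetrically, $uv\equiv u'v$ if and only if $u$ and $u'$ have the same subwords $pa$, $a\in\Sigma$, with $|pa|\le\theta_v(a)$.*

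**Proof.** A word that is not a subword of $u$ factors uniquely as $paq$ with $p\preceq u$ and $pa\not\preceq u$. It is a subword of $uz$ if and only if $aq\preceq z$. For a given $aq$, such a $p$ with $|paq|\le k$ exists exactly when $aq$ is $u$-visible. ∎

### 2.3 Definitions concerning segments

As in [6], $t_k(x)$ is the set of segments (consecutive factors) of length $k$ of $x$. The prefix and suffix of length $k-1$ are $i_{k-1}(x)$ and $f_{k-1}(x)$.

**Definition 5** We write $x\sim y$ if $x=y$, or if both words have length at least $k$ and agree in $i_{k-1}$, $f_{k-1}$ and $t_k$. The union of the $\sim$-classes that meet $S$ is denoted by $LT_k(S)$.

This is the smallest $k$-testable language containing $S$. Let $\sharp$ be a new letter, and put
$$T(x)=t_k(\sharp^{k-1}x),\qquad f(x)=f_{k-1}(\sharp^{k-1}x).$$
The members of $T(x)$ containing $\sharp$ encode the nonempty prefixes of $x$ of length less than $k$, and the others form $t_k(x)$. Hence $x\sim y$ if and only if $T(x)=T(y)$ and $f(x)=f(y)$.

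For $k\ge n$, both $PWT_k(S)$ and $LT_k(S)$ equal $S$. The algorithms may therefore assume $k\le n$.

## 3 The k-PWTM learning algorithm

We first construct an automaton for one class. It can be exponentially large, but its symmetry allows us to count its words in polynomial time. We then use counting to compare the residuals of a union of classes.

### 3.1 The automaton of one class

The first lemma is a variant of Simon's exchange lemma [17, Lemma 5].

**Lemma 6** *Suppose that $v=\varepsilon$, or that $v=bv'$ with $b\in\Sigma$ and $ubv'\not\equiv uv'$. If $uaz\equiv uv$ for some word $z$, then $v$ begins with $a$ or $uav\equiv uv$.*

**Proof.** For $v=\varepsilon$, use $u\preceq ua\preceq uaz$. Otherwise assume $a\ne b$ and $uav\not\equiv uv$. By Lemma 4, $az$ and $v$ have the same $u$-visible subwords. By Lemma 3(2), there are words $q\preceq v$ and $q'\preceq v'$ such that $aq\not\preceq v$, $bq'\not\preceq v'$, and both $aq$ and $bq'$ are visible. In particular $aq\not\preceq az$, so $q\not\preceq z$.

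From $bq'\preceq v$ we get $bq'\preceq az$, hence $bq'\preceq z$ and $abq'\preceq az$. But $abq'\not\preceq v$, so $abq'$ is not visible. Therefore
$$r_u(a)+|q'|+2>k\ge r_u(b)+|q'|+1,$$
and $r_u(a)\ge r_u(b)$.

Let $\hat q=q$ if $q$ begins with $b$, and $\hat q=bq$ otherwise. Then $\hat q\preceq v$. Moreover $\hat q$ is visible, because it begins with $b$ and $|\hat q|\le|aq|$. So $\hat q\preceq az$, and $q\preceq\hat q\preceq z$, a contradiction. ∎

A word is *reduced* if deleting any one letter changes its class. By Lemma 3, repeated deletion turns any word into an equivalent reduced word in polynomial time.

**Definition 7** Let $x$ be reduced. The position of $b$ in a factorization $x=ubv$ has *height* $r_u(b)$. By Lemma 3, $r_u(b)\le\theta_{bv}(b)$. The position is *tight* if equality holds. A *block* is either a maximal run of consecutive tight positions of equal height, or a single position that is not tight.

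Write $x=y_1\cdots y_g$ as the product of its blocks. Let $B_i=\alpha(y_i)$ and let $h_i$ be the height of $y_i$. Put $B_{g+1}=\emptyset$ and $h_{g+1}=k$.

A *cut* is a pair $c=(i,C)$ with $i\le g$ and $C\subsetneq B_i$, or the *final cut* $(g+1,\emptyset)$. Its set of *pending* letters is $P_c=B_i\setminus C$. A *left word* of $c$ is $y_1\cdots y_{i-1}$ followed by a listing of $C$. A *right word* of $c$ is a listing of $P_c$ followed by $y_{i+1}\cdots y_g$. For $b\in P_c$, the cut $c+b$ is $(i,C\cup\{b\})$, or $(i+1,\emptyset)$ if $P_c=\{b\}$.

The tight blocks are the commuting factors that Fleischer and Kufleitner [5] use to describe the shortest words of a class. We use them to describe all its words.

By Lemma 3(3), $y_i$ is a listing of $B_i$, and $r_u$ is the same function $r_c$ for all left words $u$ of $c$. Blocks with more than one letter are tight. So, by the mirror statement, $\theta_v$ is the same function $\theta_c$ for all right words $v$.

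Let $b\in P_c$ and $a\ne b$. Taking a right word that begins with $b$, Lemma 3 gives
$$r_c(b)=h_i\le\theta_c(b)\le\theta_c(a),\tag{1}$$
$$r_{c+b}(b)=h_i+1,\qquad r_{c+b}(a)=\min(r_c(a),h_i+1),\qquad\theta_{c+b}(a)\le\theta_c(a).\tag{2}$$
Here $\theta_c(b)=h_i$ if and only if the block $y_i$ is tight. Put $t_c=\max_a r_c(a)$, so that $t_{c+b}=h_i+1$.

**Definition 8** The states of $\mathcal A(x)$ are the pairs $(c,t)$, where $c=(i,C)$ is a cut and $t$ is an integer with $t=t_c$ or $h_i<t<t_c$. The initial state is $((1,\emptyset),0)$. A state is final if its cut is final. The transitions are
$$\delta((c,t),a)=\begin{cases}(c+a,\ h_i+1)&\text{if }a\in P_c,\\ (c,\ \min(t,r_c(a)+1))&\text{if }a\notin P_c\text{ and }\min(r_c(a),t)\ge\theta_c(a),\\ \text{undefined}&\text{otherwise.}\end{cases}$$
If $x$ is not reduced, $\mathcal A(x)$ is the automaton of a reduced word obtained from it.

The second case does produce a state, since there $r_c(a)\ge\theta_c(a)\ge h_i$. Informally, the cut records how much of $x$ has been matched, and $t$ records how the letters read since the last match restrict further insertions.

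**Theorem 9** $L(\mathcal A(x))=[x]$.

**Proof.** For a state $(c,t)$ with $c=(i,C)$, write $h=h_i$ and $\rho(a)=\min(r_c(a),t)$. Since $t=t_c$ or $t>h$,
$$\min(\rho(a),h+1)=\min(r_c(a),h+1).\tag{3}$$
We prove by induction on $|w|$ that, if $w$ leads to $(c,t)$, then:

- **(I1)** $wv\equiv x$ for some right word $v$ of $c$.
- **(I2)** Every letter $a$ either satisfies $r_w(a)=\rho(a)$ or is *raised*, meaning that $a\notin P_c$ and $r_w(a)>\rho(a)\ge\max(t-1,\theta_c(a))$.

Both hold for $w=\varepsilon$. Assume that they hold for $w$. By (I2), (1) and (3), $r_w(b)=h$ for every $b\in P_c$.

It follows that (I1) holds for *every* right word. Indeed, suppose $|P_c|\ge2$ and write $v=yv_0$, where $y$ lists $P_c$. The block is tight, so $\ell_{v_0}(b)=k-h-1$ for $b\in P_c$. Write a subword of $wyv_0$ as $py'q$, with $p\preceq w$, $y'\preceq y$, $q\preceq v_0$ and $y'$ as short as possible. If $|y'|\ge2$, minimality gives $|p|\ge h$ and $|q|\ge k-h-1$, so the subword has length greater than $k$. Hence the order of $y$ does not affect the class.

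*Reading a letter $a\notin P_c$ with $\rho(a)\ge\theta_c(a)$.* As $r_w(a)\ge\rho(a)$, Lemma 3(2) gives $wav\equiv wv$. This is (I1) for $wa$.

Put $e=r_w(a)+1$. The new second component is
$$t'=\min(t,\rho(a)+1)=\min(t,e),$$
where both minima equal $t$ if $a$ is raised. The new function is therefore $\rho'=\min(\rho,e)$. The letter $a$ is now raised, because
$$r_{wa}(a)=e>\rho'(a)=\rho(a)\ge\max(t'-1,\theta_c(a)).$$
For $b\ne a$ we have $r_{wa}(b)=\min(r_w(b),e)$. If this differs from $\rho'(b)$, then $b$ was raised and $\rho'(b)=\rho(b)<r_{wa}(b)$. Since $t'\le t$, it remains raised.

*Reading a letter $b\in P_c$.* A right word beginning with $b$ gives (I1) for $wb$. The new function is $\rho'=r_{c+b}$, and $r_{wb}(b)=h+1=\rho'(b)$. For $a\ne b$, Lemma 3(1), (2) and (3) give
$$r_{wb}(a)=\min(r_w(a),h+1),\qquad \rho'(a)=\min(\rho(a),h+1).$$
Suppose that these values differ. Then $a$ was raised and $\rho(a)\le h$. By (1),
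$$h\le\theta_c(b)\le\theta_c(a)\le\rho(a)\le h.$$
Thus $y_i$ is tight, $r_{wb}(a)=h+1$, $\rho'(a)=h$ and $\theta_{c+b}(a)\le h$.

To conclude that $a$ remains raised, we must show $a\notin P_{c+b}$. This is clear if $c+b$ lies in the same block. Otherwise, $a\in B_{i+1}$ would give $h_{i+1}=r_{c+b}(a)=h$ and, by (1), $\theta_{c+b}(a)=h$. Then $y_i$ and $y_{i+1}$ would be tight blocks of equal height, contrary to maximality. This completes the induction.

*The accepted language.* Let $w$ lead to $(c,t)$. If $c$ is final, then $w\equiv x$ by (I1). Otherwise $v=bv'$ with $b\in P_c$, and $r_w(b)=h\le\theta_c(b)<\theta_{v'}(b)$. Hence $wbv'\not\equiv wv'$. As $w\preceq wv'\preceq wv$, we obtain $w\not\equiv x$.

Finally, suppose that the transition from $(c,t)$ on $a$ is undefined. Then $v$ does not begin with $a$, and $\rho(a)<\theta_c(a)$. So $a$ is not raised, and $wav\not\equiv wv$ by Lemma 3(2). We have just checked the hypothesis of Lemma 6 for $w$ and $v$. That lemma shows that no word beginning with $wa$ belongs to $[x]$. ∎

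**Proposition 10** *When completed with a sink, $\mathcal A(x)$ changes state at most $2|x|+1$ times on any input. Without the sink it has at most $1+|x|(2^m-1)/m$ accessible states. For $\Sigma=\{a_1,\dots,a_m\}$ and $x=(a_1\cdots a_m)^k$, the minimal DFA of $[x]$ has exactly this number of states.*

**Proof.** We may assume that $x$ is reduced and nonempty. There are $1+\sum_{i\le g}(2^{|B_i|}-1)$ states with $t=t_c$. Call the others *additional*. Since $h_g\le k-1$, they are the states $((i,\emptyset),j+1)$ with $2\le i\le g$ and $h_i\le j<h_{i-1}$.

Note that $h_1=0$ and that heights increase by at most one from a block to the next. Given an additional state, let $e<i$ be the largest index with $h_e\le j$. Then $h_e=j$, and $i$ is the first later index of height at most $j$. So $e$ determines the state. Moreover $B_e\ne\Sigma$. Otherwise all values of $r$ would equal $j+1$ after $y_e$, and their minimum never decreases, contradicting $h_i\le j$.

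There are therefore no more additional states than blocks with $B_e\ne\Sigma$. Every change of state advances the cut, lowers $t$ to an additional state, or enters the sink. The first assertion follows.

For $m\ge3$ and $1\le\beta<m$ we have
$$2^\beta/\beta\le2^{m-1}/(m-1)\le(2^m-1)/m.$$
Charging each additional state to its block $y_e$ gives the bound.

For $m\le2$ no additional state is accessible. Indeed, reaching one requires a letter $a\notin B_i$ with $h_i\le r_c(a)<h_{i-1}$, where $c=(i,\emptyset)$. But $r_c=h_{i-1}+1$ on $B_{i-1}$ and $r_c=h_i$ on $B_i$, so three distinct letters would be needed. The bound then follows because $(2^\beta-1)/\beta$ increases with $\beta$.

The word $(a_1\cdots a_m)^k$ is reduced and has $k$ blocks, each with alphabet $\Sigma$. From a nonfinal cut $(i,C)$, the shortest accepted words have length $m(k-i+1)-|C|$, and their first letters form $\Sigma\setminus C$. So all $1+k(2^m-1)$ cuts give different nonempty residuals. ∎

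**Proposition 11** *The number $\gamma(x,u,j)=|\{z\in\Sigma^j:uz\equiv x\}|$ can be computed in time polynomial in $|x|+|u|+j+k+m$.*

**Proof.** The blocks and any single transition are computable in polynomial time. We can thus run $\mathcal A(x)$ on $u$ without constructing it. If the run fails, the answer is $0$.

Define the *type* of $((i,C),t)$ to be $(i,|C|,t)$. By the preceding proof there are at most $2|x|+1$ types. We claim that the number of letters leading from a state to a given type depends only on the type of that state.

If $C=\emptyset$, the type contains just one state. Otherwise the block is tight and $t=h_i+1$. By Lemma 3(3) and its mirror image:

- The $|B_i|-|C|$ pending letters all lead to the same type, determined by $i$ and $|C|$.
- Each $a\in C$ has $r_c(a)=\theta_c(a)=h_i+1$ and labels a loop.
- For $a\notin B_i$, the values $r_c(a)$ and $\theta_c(a)$ do not depend on the nonempty proper subset $C$. The transition on $a$, if defined, is a loop.

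This proves the claim. The numbers of accepted words of lengths $0,1,\dots,j$ can now be computed successively for all types. They are at most $m^j$, so they have polynomially many bits. ∎

With $j=0$ this gives a membership test for $PWT_k(S)$. For the class of words containing all subwords of length $k$, the counting problem was solved by Adamson [1].

### 3.2 Comparison of residuals and construction of the automaton

Testing inclusion by counting words goes back to Stearns and Hunt [18]. Here the automata are too large to be intersected. What makes counting possible is that a nonempty intersection of residuals of two classes is again a residual of one class.

**Proposition 12** *Let $L=PWT_k(S)$. Given $u$ and $u'$, one can find the least word of $u^{-1}L\setminus u'^{-1}L$, or decide that there is none, in time polynomial in $n+|u|+|u'|$.*

**Proof.** Keep only one sample word from each class. Put $X=u^{-1}L$ and $Y=u'^{-1}L$. Call *cells* the nonempty sets $u^{-1}[x]\cap u'^{-1}[x']$ with $x,x'\in S$. There are at most $|S|^2$ cells, and they partition $X\cap Y$.

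By Lemma 3(4), construct $w$ with $r_w=\min(r_u,r_{u'})$. Appending a letter increases the sum of the values of $r$ by at most one, so $|w|\le|u|$. A word is $w$-visible exactly when it is $u$-visible or $u'$-visible. By Lemma 4, the cell containing a word $z\in X\cap Y$ is therefore $w^{-1}[wz]$.

We maintain a set $K$, initially empty, of words from distinct cells. Let
$$R=X\setminus\bigcup_{z\in K}w^{-1}[wz].$$
Then $R$ always contains $X\setminus Y$. If $R$ is empty, report that there is no word. Otherwise find its least word $z$. If $z\notin Y$, it is the answer. If $z\in Y$, add it to $K$ and repeat. There are at most $|S|^2+1$ rounds.

It remains to find the least word of $R$. The set $R$ is a Boolean combination of the languages $u^{-1}[x]$ and $u'^{-1}[x]$, $x\in S$. Every letter of a shortest word of $R$ changes the state of one of the corresponding $2|S|$ completed automata, since otherwise it could be deleted. By Proposition 10 such a word has length at most $4n$. In particular, all words of $K$ satisfy this bound.

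The removed cells are disjoint subsets of $X$. So the number of words of $R$ with prefix $p$ and length $|p|+j$ is
$$\sum_{x\in S}\gamma(x,up,j)-\sum_{z\in K}\gamma(wz,wp,j).$$
Proposition 11 computes this number in polynomial time. Taking $p=\varepsilon$ and $j\le4n$, we test emptiness and find the least length. We then find the least word one letter at a time. ∎

For distinct residuals, put $X<Y$ if the least word of their symmetric difference belongs to $Y$. This is the lexicographic order of their characteristic sequences, so it is a total order. Two applications of Proposition 12 give a procedure $\mathrm{Compare}(u,u')$ that decides whether $u^{-1}L$ is smaller than, equal to, or greater than $u'^{-1}L$.

The algorithm $k$-PWTM is the following construction, used with this procedure.

```
Algorithm Build
Input:  k, S, a membership test and a procedure Compare for L
Output: the minimal DFA (Q, Σ, δ, ε, F) of L
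Method:
  Q = {ε}, kept in a balanced search tree ordered by Compare
  Queue = (ε);  F = ∅
  While Queue is not empty do
     remove the first word u of Queue
     If u ∈ L Then add u to F
     For each a ∈ Σ do
        search Q for a word u' with the same residual as ua
        If there is none Then set u' = ua and add it to Q and to Queue
        δ(u,a) = u'
  Delete the state, if any, from which F cannot be reached
End
```

**Lemma 13** *Suppose that membership in $L$ and comparison in a total order of its residuals take time polynomial in $n$ and the lengths of their arguments. Suppose also that every residual is $u^{-1}L$ for some $u$ of length at most $d=n^{O(1)}$. Then Build outputs the minimal DFA of $L$ in time $N(L)\cdot n^{O(1)}$.*

**Proof.** Build is a breadth-first search of the automaton of residuals. It stores one shortest representative of each residual, so all words it handles have length at most $d+1$. It makes at most $m(N(L)+1)$ searches. The tree has at most $(m+1)^d$ entries, so each search or insertion takes $O(d\log(m+1))$ comparisons. The last step is a graph search. ∎

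### 3.3 Examples of run

Let $k=2$ and $S=\{aba,aaba,aa\}$, the sample used in [6]. Then $PWT_2(S)=a^+ba^+\cup aa^+$. The algorithm outputs the five states $\varepsilon,a,aa,ab,aba$. In particular, Compare finds that $aab$ and $ab$ have the same residual $a^+$, whereas $k$-PWTI keeps them apart.

For general $k$, let $L=[(ab)^k]$. From the single example $(ab)^k$, the algorithm finds the minimal DFA of $L$, with $3k+1$ states, in time polynomial in $k$.

In contrast, $k$-PWTI needs at least $2^k$ examples for this language. It only accepts words whose prefixes run through the same classes as the prefixes of some example. All words of $\{ab,ba\}^k$ belong to $L$, and any two of them have prefixes $pa$ and $pb$ with $r_p(a)=r_p(b)<k$. The sets of subwords of length at most $k$ of $pa$ and $pb$ are incomparable. So the two classes cannot both occur among the prefixes of one example.

### 3.4 Convergence and time complexity

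#### 3.4.1 Convergence

The conjectured languages are those of the string extension learner [8]. The optimality below is the usual tell-tale argument [2].

**Proposition 14** *Let $L$ be $k$-piecewise testable. Every sample $C\subseteq L$ that meets all classes contained in $L$ is characteristic for $L$ and $k$-PWTM. If a learner has characteristic samples for all nonempty $k$-piecewise testable languages, then each of its characteristic samples for $L$ meets all these classes.*

**Proof.** In the first case, $C\subseteq S\subseteq L$ gives $PWT_k(S)=L$. For the second assertion, let $C$ be characteristic for $L$, and let $C'$ be characteristic for $L'=PWT_k(C)\subseteq L$. On $C\cup C'$ the learner must describe both $L$ and $L'$. Hence $L'=L$. ∎

#### 3.4.2 Time complexity

**Theorem 15** *On input $k$ and $S$, the algorithm $k$-PWTM outputs the minimal DFA of $L=PWT_k(S)$ in time $N(L)\cdot n^{O(1)}$, with an absolute constant in the exponent. Moreover,*
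$$N(L)\le((k+1)n)^m.$$
*In particular, the running time is $n^{O(m)}$ for all $k$.*

**Proof.** The residual $u^{-1}L$ is determined by the states that $u$ reaches in the completed automata $\mathcal A(x)$, $x\in S$. Deleting the letters that change none of these states leaves a word of length at most $2n$, by Proposition 10. The first assertion now follows from Proposition 12 and Lemma 13.

For the bound on $N(L)$, we first show that if $u$ is a prefix of a word of $[x]$, then $uv\equiv x$ for some *suffix $v$ of $x$*. For $u=\varepsilon$ take $v=x$. For the step from $u$ to $ua$, take the shortest suffix $v$ with $uv\equiv x$. Lemma 6 applies to it. Either $v=av'$ and $(ua)v'\equiv x$, or $(ua)v\equiv x$.

There are $n$ pairs $(x,v)$ with $x\in S$ and $v$ a suffix of $x$. Let $V(u)$ be the set of those with $uv\equiv x$. By the preceding paragraph,
$$u^{-1}L=\bigcup_{(x,v)\in V(u)}\{z:uz\equiv uv\}.$$
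By Lemma 4, this set is determined by $V(u)$ and the function $\min(r_u,k)$. There are at most $(k+1)^m$ such functions. It remains to show that there are at most $n^m$ nonempty sets $V(u)$.

For each letter $a$, choose $(x_a,v_a)\in V(u)$ with $\theta_{v_a}(a)$ maximal. Suppose that $u$ and $u'$ yield the same $m$ choices. Then $uv_a\equiv x_a\equiv u'v_a$ for every $a$. By Lemma 4, $u$ and $u'$ have the same subwords $pa$ with $|pa|\le\theta_{v_a}(a)$.

Now let $(x,v)\in V(u)$. Since $\theta_v(a)\le\theta_{v_a}(a)$ for all $a$, Lemma 4 gives $u'v\equiv uv\equiv x$. Thus $V(u)\subseteq V(u')$, and equality follows by symmetry. The $m$ choices therefore determine $V(u)$. The last assertion follows because we may assume $k\le n$. ∎

The exponent has to grow linearly with the alphabet.

**Proposition 16** *For each fixed $m\ge2$ there are inputs $(k,S)$ of arbitrarily large size with $N(PWT_k(S))=\Omega(n^{(m-1)/2})$.*

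**Proof.** Let $d=m-1$, $\Sigma=\{a_1,\dots,a_d,b\}$ and $k=dM+1$, where $M\ge2$. Partition $\{1,\dots,dM\}$ into the intervals
$$I_j=\{(d-j)M+1,\dots,(d-j+1)M\},\qquad 1\le j\le d.$$
For $e\in I_1\times\dots\times I_d$, put $u_e=a_1^{e_1}\cdots a_d^{e_d}$.

Let $c\in I_j$. By the mirror image of Lemma 3(4), there is a word over $\{a_1,\dots,a_d\}$, of length at most $dk$, with $\theta(a_j)=c+1$ and $\theta(a_i)=0$ for $i\ne j$. Let $v_c$ be this word followed by $b^c$. By Lemma 3(1), the added suffix does not change these values.

By Lemma 4, $u_ev_c\equiv u_{e'}v_c$ if and only if $u_e$ and $u_{e'}$ have the same subwords of length at most $c+1$ ending in $a_j$. Since $e_i,e'_i\ge c+1$ for $i<j$, this means that $\min(e_j,c+1)=\min(e'_j,c+1)$.

For each $j$ and $c\in I_j$, put into $S$ one word $u_{e'}v_c$ with $e'_j=c$. The class of any word $u_ev_c$ determines its number $c<k$ of letters $b$. Hence $u_ev_c\in PWT_k(S)$ if and only if $e_j=c$. The $M^d$ words $u_e$ thus have distinct nonempty residuals, while $n\le dM(2d+1)k=O(M^2)$. ∎

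## 4 The k-TM algorithm for k-testable languages

For segments, reachability in a graph takes the place of counting. If $H$ is a set of words of length $k$, let $G(H)$ be the usual de Bruijn graph. Its vertices are the words of length $k-1$, and each $e\in H$ is an edge with tail $i_{k-1}(e)$ and head $f_{k-1}(e)$. Isolated vertices need not be stored.

The *profile* of a word $z$ is $z$ itself if $|z|<k-1$, and $(i_{k-1}(z),f_{k-1}(z),t_k(z))$ otherwise. The words of profile $(y,y',E)$ correspond to the walks from $y$ to $y'$ whose set of edges is $E$.

**Lemma 17** *Given $y,y'\in\Sigma^{k-1}$ and $R\subseteq H\subseteq\Sigma^k$, one can decide in polynomial time whether some word has a profile $(y,y',E)$ with $R\subseteq E\subseteq H$.*

**Proof.** The following conditions on $G(H)$ are necessary and can be tested by graph searches.

1. The vertex $y'$ is reachable from $y$.
2. For each $e\in R$, its tail is reachable from $y$, and $y'$ is reachable from its head.
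3. For any two distinct edges of $R$, the tail of one is reachable from the head of the other.

They are also sufficient. By condition 3, the relation "$e=e'$, or the head of $e$ reaches the tail of $e'$" is a total preorder on $R$. List $R$ in this order, and join $y$, the listed edges and $y'$ by paths. ∎

### 4.1 The k-TM learning algorithm

Let $L=LT_k(S)$ and $H_S=\bigcup_{x\in S}t_k(x)$. If $z$ has profile $(y,y',E)$, then
$$T(uz)=T(uy)\cup E,\qquad f(uz)=y'.\tag{4}$$
So membership in a residual of $L$ depends only on the profile.

Suppose that $z$ belongs to some residual. If $|z|<k-1$, then $z$ is a suffix of a sample word. Otherwise $y$ and $y'$ are segments of sample words and $E\subseteq H_S$.

Order the subsets of $H_S$ lexicographically by their characteristic vectors. Order the profiles just described by placing the short words first, and then the triples lexicographically. For distinct residuals, put $X<Y$ if the least profile occurring in their symmetric difference occurs in $Y$. As before, this is a total order.

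**Proposition 18** *The residuals $u^{-1}L$ and $u'^{-1}L$ can be compared in time polynomial in $n+|u|+|u'|$.*

**Proof.** By symmetry, it suffices to find the least profile, if any, that occurs in $u^{-1}L\setminus u'^{-1}L$. The at most $n$ short candidates are tested directly.

For the triples, try every segment $y$ of length $k-1$ of a sample word and every $x\in S$ with $|x|\ge k-1$. Put $y'=f(x)$ and
$$\mathcal F=\{T(x'):x'\in S,\ f(x')=y'\}.$$
By (4), we need the least $E\subseteq H_S$ such that $(y,y',E)$ is the profile of a word and
$$T(uy)\cup E=T(x),\qquad T(u'y)\cup E\notin\mathcal F.\tag{5}$$

Let $\Omega$ be the union of $T(uy)$, $T(u'y)$ and all $T(x')$, $x'\in S$, in a fixed order. A *box* is a family of subsets of $\Omega$ obtained by requiring some elements and forbidding others.

For $F\in\mathcal F$ and $1\le j\le|\Omega|$, form the box of sets that agree with $F$ on the first $j-1$ elements and disagree on the $j$-th. Keep the boxes that contain no member of $\mathcal F$. Their union is the complement of $\mathcal F$: for a set outside $\mathcal F$, take a member $F$ with the longest initial agreement. There are at most $|S||\Omega|$ kept boxes.

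For a fixed set $D$, the sets $E$ such that $D\cup E$ lies in a given box form a box or the empty family. An intersection of boxes is also a box or empty. The solutions $E\subseteq H_S$ of (5) therefore form a union of at most $|S||\Omega|$ boxes, computable in polynomial time.

Lemma 17 decides whether a box contains a set $E$ for which $(y,y',E)$ is the profile of a word. If it does, the least such set is found by fixing its characteristic vector one bit at a time and applying the lemma again. Finally, take the least result over all $y$, $x$ and boxes. ∎

The algorithm $k$-TM is Build with this comparison. Membership of $u$ is tested by comparing $(T(u),f(u))$ with the corresponding pairs of the sample words.

### 4.2 Examples of run

Let $k=2$ and $S=\{abba,aba\}$, as in [6]. Then $LT_2(S)=a(b^+a)^+$, and $k$-TM outputs the four states $\varepsilon,a,ab,aba$. It accepts $ababba\sim abba$. This word is rejected by $k$-TI, because its segments first appear in a different order.

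Now keep $k=2$ and let $\Sigma=\{-d,\dots,d\}$. Let $L$ consist of the walks with steps $\pm1$ that start and end at $0$ and visit both $d$ and $-d$. This is a single class. It has a DFA with at most $8d+5$ states, which stores the last letter and the endpoints already visited. So $k$-TM learns it from one example of length $4d+1$, in time polynomial in $d$.

The first visits to $1,\dots,d$ and to $-1,\dots,-d$ can be interleaved in $\binom{2d}{d}$ ways, and these give different orders of first appearance of segments. Hence $k$-TI needs at least $\binom{2d}{d}$ examples.

### 4.3 Convergence and time complexity

#### 4.3.1 Convergence

The proof of Proposition 14 uses only that the languages of the family are the unions of classes of an equivalence of finite index. The proposition therefore also holds for $k$-TM and the $k$-testable languages.

#### 4.3.2 Time complexity

**Theorem 19** *On input $k$ and $S$, the algorithm $k$-TM outputs the minimal DFA of $L=LT_k(S)$ in time $N(L)\cdot n^{O(1)}$, with an absolute constant in the exponent.*

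**Proof.** The pair $(T(u),f(u))$ determines $u^{-1}L$, as well as the pair of every extension of $u$. If the residual is nonempty, then $T(u)\subseteq T(x)$ for some $x\in S$. Along the prefixes of $u$, the first component then runs through a chain of at most $n$ sets, and the second takes at most $n$ values.

The prefixes of a shortest word with a given pair have distinct pairs, so its length is less than $n^2$. The empty residual, if it occurs, is reached from a nonempty one by a single letter. Apply Proposition 18 and Lemma 13 with $d=n^2$. ∎

The factor $N(L)$ in Theorems 15 and 19 is needed just to write the output. If time polynomial in $n$ alone is required over all alphabets, large conjectures can be postponed, a device discussed by Pitt [13].

**Corollary 20** *Fix an integer $c\ge1$. Each of the two families is identified in the limit by a learner that outputs a DFA accepting the sample in time $n^{c+O(1)}$ and has the following property. Let $\mathcal B$ be any learner that has characteristic samples for all nonempty languages of the family and outputs DFAs with at most $n^c$ states. Then every sample that is characteristic for a language of the family and $\mathcal B$ is also characteristic for that language and the new learner.*

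**Proof.** Run Build, stopping if more than $n^c+1$ residuals are found. In that case output the prefix tree automaton of $S$. The analysis of Lemma 13 gives the time bound.

On a presentation of a target $L$, the sample eventually meets every class of $L$. It also eventually satisfies $N(L)\le n$: either $L$ is infinite and $n$ is unbounded, or $L$ is finite and eventually $S=L$. From then on, the output is the minimal DFA of $L$.

If $C$ is characteristic for $L$ and $\mathcal B$, it meets all classes of $L$ by Proposition 14. Its size $n_C$ satisfies $N(L)\le n_C^{\,c}$. So Build finishes with the minimal DFA of $L$ on every sample between $C$ and $L$. ∎

## 5 Conclusions

For both families, the minimal automaton of the smallest language containing a sample can be constructed at polynomial cost per state, uniformly in $k$ and in the alphabet. This removes the dependence of the algorithms of [6] on orders of appearance, and it attains the least possible number of examples. For subwords over a fixed alphabet, the whole automaton has polynomial size.

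We have not optimized the polynomial factor, and on a given sample $k$-PWTI remains faster at producing its smaller language. Two questions are left open. The first is whether the cost per transition can be made nearly linear in $n$. The second is the exact exponent in the size of the minimal automaton of $PWT_k(S)$, which lies between $(m-1)/2$ and $2m$. Both bear on the space and time comparisons between subregular learners made in [11].
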